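# On the Spectral Radius and the Global Convergence Rate of Coordinate Descent for Constrained Convex Quadratic Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The speed of the Gauss–Seidel iteration for a linear system is usually judged by a spectral radius. We show that spectral radii also control the constrained iteration, starting from the first sweep. Consider a convex quadratic with Hessian $M$ plus a separable convex function, and suppose that the sum grows quadratically, with modulus $\nu\le 1$, away from its optimal set. Let $1-\delta$ be the supremum of the Gauss–Seidel spectral radii of the matrices $M+\kappa\operatorname{diag}(M)$, $\kappa\ge\nu$. We prove that cyclic coordinate descent halves the optimality gap every $O(1/\delta+\ell/\sqrt\delta)$ sweeps. Here $\ell$ is the norm of the scaled strictly triangular part of $M$, and the implied constant is absolute, though large. For each matrix and ordering with $\delta\le\min\{1/2,\ell^{-2}\}$, this is the worst-case rate over the separable term, up to an absolute factor. Neither uniqueness of the solution nor strict complementarity is assumed. The upper bound extends to all relaxation factors in $(0,2)$ and to all regular matrix splittings. It also yields an asymptotic rate for the nonquadratic problems of Luo and Tseng.

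KEY WORDS: Coordinate descent, successive over-relaxation, matrix splitting, spectral radius, quadratic growth.

## 1. Introduction

Many problems in optimization have the form

$$\text{Minimize}\quad F(x)=\tfrac12\langle x,Mx\rangle+\langle b,x\rangle+h(x),\tag{1.1}$$

where $M$ is symmetric positive semi-definite and $h$ is convex. If $h$ is the indicator function of a box, (1.1) includes the symmetric monotone linear complementarity problem and the dual of a strictly convex quadratic program. If $h$ is a multiple of the $L_1$-norm, it includes the lasso. Problem (1.1) is also the local model for the dual problems of entropy optimization and matrix balancing.

A standard way to solve these problems is to adjust one coordinate at a time in cyclic order, possibly with over-relaxation [Hil57], [Cry71]. For $h=0$ this is the Gauss–Seidel or SOR iteration, whose theory is built on the spectral radius [You71]. Luo and Tseng [LuT89] proved that the box constrained iteration converges even when the optimal set is unbounded and the cost is not quadratic. They used the contraction factors of the linear iterations on the principal submatrices of the Hessian (their Lemma 8). That argument has to follow the coordinates as they reach and leave their bounds, and it does not convert these factors into a rate.

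Two kinds of rate estimates are now available for general matrices. The first kind is spectral but local. Under a nondegeneracy assumption the active constraints eventually stop changing, after which the linear theory applies [Cry71], [Bil15], [KBG20]. The second kind is global but rests on norm estimates for a single sweep. It includes the error bound analyses of [LuT92] and [WaL14] and the estimates of [LZA18] and [SuY21]. The closest result of this kind is due to Gladin and Ibodova [GlI26], who show that the exact one-sweep contraction factor of the linear iteration remains valid under box constraints. The worst single sweep, however, can be much slower than any long sequence of sweeps. In Section 5 we give an example in $n$ variables where the ratio is of order $n^2$.

This leaves the question of whether spectral radii can control the constrained iteration globally. There are two obstacles. The iteration matrix is not normal, so its eigenvalues need not describe its powers [TrE05]. Moreover, a nonlinear iteration need not behave like any member of a family of linear ones. The conjecture of Aizerman in control theory asserted such a principle and is false [Fit66], and a similar failure occurs for the heavy ball method [LRP16].

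We show that both obstacles can be overcome by examining one family of linear iterations, obtained by increasing the diagonal of $M$. The supremum of their spectral radii bounds the global rate for every convex $h$ for which $F$ has quadratic growth. The bound involves the norm of the triangular part of $M$, but not the dimension. For exact coordinate minimization on an ill-conditioned problem, it determines the worst case over $h$ up to an absolute factor.

The proof has two parts. The principal one converts information about eigenvalues into an inequality for quadratic forms, by means of a minimum principle on the complex curve of eigenvalues of a matrix pencil. The use of potential theory on spectra goes back to Vesentini [Ves68]. The second part derives the rate from that inequality. It adapts the idea behind Popov's stability criterion [Pop61] to problems with many solutions.

## 2. Algorithm Description and the Rate of Convergence Results

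Let $h:\Re^n\to(-\infty,\infty]$ be closed proper convex, and write

$$M=D+L+L^T,\tag{2.1}$$

where $D$ is symmetric positive definite and $L$ is a real matrix. In the *coordinate case*, $D$ is the diagonal part of $M$ and $L$ is its strictly lower triangular part. Fix $\omega\in(0,2)$ and put $\gamma=2/\omega-1>0$. We study the following method.

**Relaxation Iteration.** Given $x^r$, compute $x^{r+1}$ from

$$0\in(\omega^{-1}D+L)(x^{r+1}-x^r)+Mx^r+b+\partial h(x^{r+1}).\tag{2.2}$$

The symmetric part of $\omega^{-1}D+L$ is $(M+\gamma D)/2$. The right hand side of (2.2) is therefore maximal monotone and strongly monotone in $x^{r+1}$, so $x^{r+1}$ exists and is unique.

In the coordinate case with $h$ separable and $\omega=1$, (2.2) is one sweep of exact cyclic coordinate minimization. With box constraints and general $\omega$, it is the projected SOR method of [Cry71]. Block versions are obtained by taking $D$ block diagonal. The matrix splitting algorithm of [LuT91] is also included: for a regular splitting, meaning $M=B+C$ with $B-C$ positive definite, take $\omega=1$, $D=B+B^T-M$ and $L=B-D$.

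Let $\mathcal X^*$ and $F^*$ be the optimal set and optimal value of (1.1). For a positive semi-definite $A$ we write $\|x\|_A^2=\langle x,Ax\rangle$, and we let $\phi(x)$ be the distance from $x$ to $\mathcal X^*$ in the norm $\|\cdot\|_D$.

**Assumption A.**

(a) $M$ is symmetric positive semi-definite, $\mathcal X^*\neq\emptyset$ and $F(x^0)<\infty$.

(b) The number $\nu\in[0,1]$ is such that $M+\nu D$ is positive definite and

$$F(x)-F^*\ge\tfrac\nu2\,\phi(x)^2\quad\text{whenever }F(x)\le F(x^0).\tag{2.3}$$

If $M$ is positive definite, part (b) holds with $\nu=0$ for every $h$. If $h$ is polyhedral, it holds for some $\nu>0$. Indeed, for $x^*\in\mathcal X^*$ we have $F(x)-F^*=\frac12\|x-x^*\|_M^2+\tilde h(x)$ with $\tilde h$ polyhedral and nonnegative. Hoffman's bound [Hof52] gives $\phi(x)=O(\|x-x^*\|_M+\tilde h(x))$, and $\tilde h$ is bounded on the level set.

For $\kappa\ge\nu$, let

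$$T_\kappa=I-\big(\omega^{-1}(1+\kappa)D+L\big)^{-1}(M+\kappa D).$$

In the coordinate case this is the ordinary SOR iteration matrix of $M+\kappa D$. With $\rho$ denoting the spectral radius, define

$$\delta=1-\sup_{\kappa\ge\nu}\rho(T_\kappa),\qquad \ell=\|D^{-1/2}LD^{-1/2}\|.\tag{2.4}$$

We will see that $\delta>0$. Our main result is as follows.

**Theorem 1.** (a) Let Assumption A hold, let $\{x^r\}$ be generated by (2.2), and let $\Delta_r=F(x^r)-F^*$. Put

$$N=c_0\Big(\frac1\delta+\frac{\ell}{\sqrt{\gamma\delta}}\Big),\qquad c_0=2\cdot10^9.\tag{2.5}$$

Then

$$\Delta_r\le 2e^{-r/N}\Delta_0,\quad\forall r\ge0.\tag{2.6}$$

Moreover, $\{x^r\}$ converges to an $x^\infty\in\mathcal X^*$, and $\|x^r-x^\infty\|_D\le6\sqrt{N\Delta_r/\gamma}$.

(b) Let $\omega=1$. The problems with $b=0$ and $h(x)=\frac\kappa2\|x\|_D^2$, $\kappa\ge\nu$, satisfy Assumption A. If (2.6) holds with some $N>0$ for all of them and all $x^0$, then $N\ge(1-\delta)/(2\delta)$.

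In the coordinate case the functions $h$ in part (b) are separable. So if $\omega=1$ and $\delta\le\min\{1/2,\ell^{-2}\}$, the smallest $N$ that serves for all separable $h$ satisfying Assumption A lies between $1/(4\delta)$ and $2c_0/\delta$. We have not tried to optimize $c_0$.

The proof passes through a quantity defined by quadratic forms. Let $\mu$ be the smallest eigenvalue of $D^{-1/2}MD^{-1/2}$, let superscript $H$ denote conjugate transpose, and put

$$\sigma=\min\{1,\max\{\mu,\nu\}\},\qquad
\chi=\max_{0\ne z\in\mathbb C^n}\frac{(\operatorname{Im}z^HLz)^2}{(z^HDz)\;z^H(M+\nu D)z},\qquad
\Theta=\frac\gamma\sigma+\frac{1+\ell+\chi}{\gamma}.\tag{2.7}$$

**Theorem 2.** If $M$ is positive semi-definite, $\nu\in[0,1]$ and $M+\nu D$ is positive definite, then

$$\frac1{2\delta}\le\Theta\le10^6\Big(\frac1\delta+\frac\ell{\sqrt{\gamma\delta}}\Big).$$

Section 3 proves Theorem 2. Section 4 shows that Theorem 1(a) holds for every $N\ge2000\,\Theta$. Section 5 treats dual methods, including nonquadratic ones, and Section 6 discusses extensions and limitations.

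Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\mathrm i=\sqrt{-1}$, and square roots and arguments of complex numbers take their principal values.

## 3. Technical Preliminaries

The change of variables $x\mapsto D^{1/2}x$ preserves the form of (2.2) and all the quantities in (2.4) and (2.7). In Sections 3 and 4 and in Appendix A we therefore assume $D=I$. Let $S=L-L^T$, so that $z^HSz=2\mathrm i\operatorname{Im}z^HLz$. Then $T_\kappa=I-B_\kappa^{-1}(M+\kappa I)$, where

$$B_\kappa=\omega^{-1}(1+\kappa)I+L=\tfrac12\big(M+\kappa I+\gamma(1+\kappa)I+S\big).\tag{3.1}$$

The first inequality of Theorem 2 comes from the classical Rayleigh quotient computation for SOR (cf. [You71]).

**Lemma 1.** We have $1/(2\Theta)\le\delta\le1$, $\gamma\delta<2$ and $\delta<2\gamma$.

**Proof:** Let $T_\kappa z=\xi z$ with $\|z\|=1$. Put $m=z^H(M+\kappa I)z/(1+\kappa)$ and $w=\operatorname{Im}z^HLz/(1+\kappa)$. Then $\sigma/2\le m\le1+2\ell$ and $w^2\le\chi m$. Multiplying $(M+\kappa I)z=(1-\xi)B_\kappa z$ by $z^H$ and using (3.1) gives

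$$\xi=\frac{\gamma-m+2\mathrm iw}{\gamma+m+2\mathrm iw}.$$

Hence $|\xi|<1$ and

$$\frac1{1-|\xi|}\le\frac2{1-|\xi|^2}=\frac{(\gamma+m)^2+4w^2}{2\gamma m}\le\frac\gamma m+\frac m\gamma+\frac{2w^2}{\gamma m}\le2\Theta .$$

Finally, $T_\kappa\to(1-\omega)I$ as $\kappa\to\infty$, so $\delta\le\min\{\omega,2-\omega\}$. The remaining claims follow from $\gamma\omega=2-\omega$. **Q.E.D.**

The reverse inequality is harder, because a vector attaining $\chi$ need not be close to an eigenvector of any $T_\kappa$. To prove it we introduce the pencil

$$J(s)=-\frac{L+L^T+sS}{1+\nu},\qquad s\in\mathbb C.$$

For real $t$ the matrix $J(\mathrm it)$ is Hermitian. Let $\lambda(t)$ be its largest eigenvalue. The function $\lambda$ is convex and even, hence nondecreasing on $[0,\infty)$, and

$$1-\lambda(0)=\frac{\mu+\nu}{1+\nu}>0.\tag{3.2}$$

The next lemma expresses the definition of $\delta$ in terms of $J$.

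**Lemma 2.** Let $\beta$ be an eigenvalue of $J(s)$, where $|\operatorname{Re}s|<1$, and let $\tau\ge1$.

(a) $\operatorname{Re}\beta\le\lambda(\operatorname{Im}s)$.

(b) If $\operatorname{Re}s\ge-\delta/2$, then $\beta\ne\tau(1+\gamma s)$.

(c) If $\operatorname{Re}s\le\delta/2$, then $\beta\ne\tau(1-\gamma s)$.

**Proof:** Let $z$ be a unit eigenvector. Since $z^HSz$ is purely imaginary, $\operatorname{Re}\beta=z^HJ(\mathrm i\operatorname{Im}s)z$. This proves (a).

Suppose that (b) fails. Define $\kappa\ge\nu$ by $1+\kappa=\tau(1+\nu)$, and let $\xi=(1+s)/(1-s)$. By (3.1),

$$(1+\nu)(\beta I-J(s))=M+\kappa I+s\big(\gamma(1+\kappa)I+S\big)=(1-s)B_\kappa(\xi I-T_\kappa).$$

Thus $\xi$ is an eigenvalue of $T_\kappa$. But $\operatorname{Re}s\ge-\delta/2$ implies $|\xi|\ge(1-\delta/2)/(1+\delta/2)>1-\delta$, which contradicts (2.4).

Part (c) follows from (b), because $J(-s)=J(s)^T$. **Q.E.D.**

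The eigenvalues of $J(s)$ branch, and the number of branch points can grow with $n$. The following principle is insensitive to branching, which is why our constants do not depend on $n$.

**Lemma 3.** Let $A(\zeta)$ be a square matrix with polynomial entries, and let

$$\mathcal V=\{(\zeta,\beta)\in\mathbb C^2\mid\det(\beta I-A(\zeta))=0\}.$$

Let $\mathcal K\subset\mathbb C^2$ be a closed set that meets $\mathcal V$ and on which $\zeta$ is bounded. If $\Psi$ is holomorphic near $\mathcal V\cap\mathcal K$, then the minimum of $\operatorname{Re}\Psi$ over $\mathcal V\cap\mathcal K$ is attained at a boundary point of $\mathcal K$.

**Proof:** The set $\mathcal V\cap\mathcal K$ is compact. Among the minimizers choose $(\zeta_0,\beta_0)$ with $\operatorname{Re}\zeta_0$ largest, and suppose that it is interior to $\mathcal K$. By the Puiseux expansion [Kat76, Chap. II, §1], there are an integer $k\ge1$ and a function $\psi$, holomorphic near $0$, such that $\psi(0)=\beta_0$ and $(\zeta_0+w^k,\psi(w))\in\mathcal V$ for small $w$.

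The harmonic function $\operatorname{Re}\Psi(\zeta_0+w^k,\psi(w))$ has a local minimum at $w=0$, so it is constant. A small $w>0$ then gives a minimizer with larger $\operatorname{Re}\zeta$, a contradiction. **Q.E.D.**

Let $\eta=\delta/128$, so that $\gamma\eta<1/64$ by Lemma 1. Our first application of Lemma 3 bounds $\mu+\nu$ from below.

**Lemma 4.** $\mu+\nu\ge\gamma\eta$.

**Proof:** Let $\mathcal T$ be the closed triangle with vertices $2$ and $\pm2\mathrm i$, and let $s=\frac\delta6(1-\zeta^2)$. For $\zeta\in\mathcal T$ we have $\operatorname{Re}s\ge-\delta/2$, $|s|<1$ and $\operatorname{Re}(1+\gamma s)>0$. We apply Lemma 3 with $A(\zeta)=J(s)$ and $\mathcal K=\mathcal T\times\mathbb C$.

By Lemma 2(b), the number $p=1-\beta/(1+\gamma s)$ avoids $(-\infty,0]$ on $\mathcal V\cap\mathcal K$. Hence

$$\Psi=\sqrt p-\sqrt{\gamma\delta/8}\,(1-\zeta/2)^2$$

is holomorphic near this set, and $\operatorname{Re}\sqrt p>0$ on it.

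On the two slanted sides of $\mathcal T$ we have $\operatorname{Re}(1-\zeta/2)^2=0$, so $\operatorname{Re}\Psi\ge0$. On the vertical side, $s$ is real and $s\ge\delta/6$. Lemma 2(a) and (3.2) then give $\operatorname{Re}\beta\le1$, and therefore

$$\operatorname{Re}p\ge\frac{\gamma s}{1+\gamma s}\ge\frac{\gamma\delta}{6+\gamma\delta}\ge\frac{\gamma\delta}8 .$$

On this side $\operatorname{Re}\sqrt p\ge\sqrt{\operatorname{Re}p}$ and $\operatorname{Re}(1-\zeta/2)^2\le1$, so again $\operatorname{Re}\Psi\ge0$.

By Lemma 3, $\operatorname{Re}\Psi\ge0$ at the point $(\zeta,\beta)=(1,\lambda(0))$, where $s=0$. This says that $1-\lambda(0)\ge\gamma\delta/128$, and (3.2) gives the claim. **Q.E.D.**

The second application is the key estimate. When $\lambda(t)$ exceeds $1+\gamma\eta$, it lies between the two rays excluded by Lemma 2(b) and (c). These rays enclose an angle of about $2\gamma t$, and this limits how fast $\lambda$ can grow.

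**Lemma 5.** Let $t_*=\frac18\sqrt{\eta/\gamma}$. Then $\lambda(t)\le1+40\gamma(\eta+t^2/\eta)$ for $0\le t\le t_*$.

The proof is given in Appendix A.

**Proof of Theorem 2:** By Lemma 1, only the upper bound remains. Let $z$ be a unit vector, let $m=z^HMz$, and suppose that $w=|\operatorname{Im}z^HLz|>0$. Evaluating the forms $J(\pm\mathrm it)$ at $z$ gives $1-m+2tw\le(1+\nu)\lambda(t)$. Since $\nu\le1$ and $m\ge\mu$, Lemmas 4 and 5 yield

$$2tw\le m+\nu+80\gamma\eta+80\gamma t^2/\eta\le81(m+\nu)+80\gamma t^2/\eta,\qquad0\le t\le t_*.$$

Take $t=\min\{t_*,w\eta/(80\gamma)\}$. The last term is then at most $tw$, so $w^2/(m+\nu)\le81w/t$. Since $w\le\ell$, we obtain

$$\chi\le81\max\big\{80\gamma/\eta,\ 8\ell\sqrt{\gamma/\eta}\big\}\le829440\,\gamma/\delta+7400\,\ell\sqrt{\gamma/\delta}.$$

Lemmas 1 and 4 also give $\gamma/\sigma\le256/\delta$, $1/\gamma\le2/\delta$ and $\ell/\gamma\le\sqrt2\,\ell/\sqrt{\gamma\delta}$. Substituting these four bounds into (2.7) proves the theorem. **Q.E.D.**

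## 4. Convergence Analysis

We now let Assumption A hold and bound the rate of (2.2) in terms of $\Theta$. If $v\in\partial F(x)$, the convexity of $h$ gives

$$F(y)\ge F(x)+\langle v,y-x\rangle+\tfrac12\|y-x\|_M^2,\quad\forall y.\tag{4.1}$$

We begin with what can be said about a single sweep.

**Lemma 6.** Let $x^*\in\mathcal X^*$, $e^r=x^r-x^*$ and $u^r=x^{r+1}-x^r$. Then, for all $r$,

$$\Delta_r-\Delta_{r+1}\ge\tfrac\gamma2\|u^r\|^2,\tag{4.2}$$

$$\Delta_{r+1}\le\tfrac{1+2\ell}8\|u^r\|^2+\tfrac\gamma2\|u^r\|\,\|e^{r+1}\|+\tfrac12\langle Se^r,e^{r+1}\rangle,\tag{4.3}$$

$$\|e^r\|_M^2\le2\Delta_r,\qquad\sigma\phi(x^r)^2\le2\Delta_r.\tag{4.4}$$

**Proof:** By (2.2), the vector $\frac12(M-\gamma I-S)u^r$ belongs to $\partial F(x^{r+1})$. Using it in (4.1) with $y=x^r$ gives (4.2). With $y=x^*$ we get

$$\Delta_{r+1}\le\tfrac12\langle Mu^r,e^{r+1}\rangle-\tfrac12\|e^{r+1}\|_M^2-\tfrac\gamma2\langle u^r,e^{r+1}\rangle-\tfrac12\langle Su^r,e^{r+1}\rangle.$$

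The first two terms add up to at most $\frac18\|u^r\|_M^2$, and $\|M\|\le1+2\ell$. Since $S$ is skew-symmetric, $-\langle Su^r,e^{r+1}\rangle=\langle Se^r,e^{r+1}\rangle$. This proves (4.3).

The first part of (4.4) is (4.1) with $x=x^*$ and $v=0$. It implies $\mu\phi(x^r)^2\le2\Delta_r$, while (2.3) and (4.2) give $\nu\phi(x^r)^2\le2\Delta_r$. The second part follows. **Q.E.D.**

The last term of (4.3) can be large in a single sweep. The next lemma shows that its sum over many sweeps is governed by $\chi$.

**Lemma 7.** For every $\epsilon>0$ and every sequence $\{y^k\}_{k\in\mathbb Z}$ in $\Re^n$ with finitely many nonzero terms,

$$\sum_k\langle Sy^k,y^{k+1}\rangle\le\epsilon\sum_k\|y^k\|^2_{M+\nu I}+\frac\chi\epsilon\sum_k\|y^{k+1}-y^k\|^2.$$

**Proof:** Let $z=z(\theta)=\sum_ky^k\exp(\mathrm ik\theta)$. The left hand side is the mean over $[0,2\pi]$ of

$$\operatorname{Re}\big(\exp(\mathrm i\theta)\,z^HSz\big)=-2\sin\theta\,\operatorname{Im}z^HLz.$$

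By (2.7), this is at most $\epsilon\,z^H(M+\nu I)z+(\chi/\epsilon)\sin^2\theta\,\|z\|^2$. The claim follows from $|\sin\theta|\le|1-\exp(\mathrm i\theta)|$ and Parseval's identity. **Q.E.D.**

The iterates may drift along $\mathcal X^*$, so we cannot compare them with one optimal point forever. We choose a new optimal point every $K$ sweeps.

**Lemma 8.** Let $K=1+\lfloor32\sqrt{\chi/\sigma}\rfloor$. Then $K\le17\Theta$, and $\Delta_{r+K}\le\exp(-K/(2000\Theta))\,\Delta_r$ for all $r$.

**Proof:** Since $\Theta\ge2\sqrt{(1+\chi)/\sigma}\ge2$, we have $K\le1+16\Theta\le17\Theta$.

It suffices to treat $r=0$. Let $x^*$ be the optimal point nearest to $x^0$, and put

$$W=\sum_{k=0}^{K-1}\|u^k\|^2,\qquad R^2=\frac{4\Delta_0}\sigma+2KW.$$

By (4.4) and the Cauchy–Schwarz inequality, $\|e^k\|\le R$ for $0\le k\le K$.

Define

$$y^k=e^k,\qquad y^{-k}=(1-k/K)e^0,\qquad y^{K+k}=(1-k/K)e^K,\qquad 0\le k\le K,$$

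and let all other terms be zero. On the two added pieces consecutive terms are parallel, so they contribute nothing to the left hand side in Lemma 7. At most $3K$ terms are nonzero, and each satisfies $\|y^k\|_{M+\nu I}^2\le2\Delta_0+\sigma R^2$. Lemma 7 with $\epsilon=1/32$ therefore gives

$$\frac12\sum_{k=0}^{K-1}\langle Se^k,e^{k+1}\rangle\le\frac{3K}{64}(2\Delta_0+\sigma R^2)+16\chi\Big(W+\frac{2R^2}K\Big).$$

By the choice of $K$, we have $32\chi R^2/K\le\sigma KR^2/32$. Also,

$$\frac\gamma2\sum_{k=0}^{K-1}\|u^k\|\,\|e^{k+1}\|\le\frac\gamma2R\sqrt{KW}\le\frac{\sigma KR^2}{64}+\frac{4\gamma^2}\sigma W.$$

We now sum (4.3) over $k=0,\dots,K-1$ and use the monotonicity of $\Delta_k$:

$$\begin{aligned}
K\Delta_K&\le\frac3{32}K\Delta_0+\frac3{32}\sigma KR^2+\Big(\frac{1+2\ell}8+16\chi+\frac{4\gamma^2}\sigma\Big)W\\
&=\frac{15}{32}K\Delta_0+\Big(\frac3{16}\sigma K^2+\frac{1+2\ell}8+16\chi+\frac{4\gamma^2}\sigma\Big)W.
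\end{aligned}$$

Since $\frac3{16}\sigma K^2\le\frac38+384\chi$, the coefficient of $W$ is at most $400\gamma\Theta$. By (4.2), $\gamma W\le2(\Delta_0-\Delta_K)$. Hence

$$\tfrac12K\Delta_0\le(K+800\Theta)(\Delta_0-\Delta_K)\le1000\,\Theta\,(\Delta_0-\Delta_K),$$

which implies the claim. **Q.E.D.**

**Proof of Theorem 1:** (a) Let $N$ be any number with $N\ge2000\Theta$. By Theorem 2, the number in (2.5) qualifies. Lemma 8 and monotonicity give

$$\Delta_r\le\exp(-(r-K)/N)\,\Delta_0\le2\exp(-r/N)\,\Delta_0.$$

The same bound holds with any iterate as the starting point.

Divide the sweeps after the $r$-th into groups of $\lceil3N\rceil\le4N$. Over each group the gap shrinks by a factor of at least $4$. By (4.2), a group that starts with gap $\Delta$ has path length at most $\sqrt{8N\Delta/\gamma}$. The total length after the $r$-th sweep is thus at most $2\sqrt{8N\Delta_r/\gamma}\le6\sqrt{N\Delta_r/\gamma}$. So $\{x^r\}$ converges, and its limit is optimal because $F$ is closed.

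(b) Here $F(x)=\frac12\|x\|^2_{M+\kappa D}$ and $\mathcal X^*=\{0\}$, so Assumption A holds. For $\omega=1$ the iteration (2.2) reads $x^{r+1}=T_\kappa x^r$. Thus (2.6) forces $\rho(T_\kappa)^2\le\exp(-1/N)$ for all $\kappa\ge\nu$. If $\delta<1$, this gives $1/N\le-2\log(1-\delta)\le2\delta/(1-\delta)$. If $\delta=1$, there is nothing to prove. **Q.E.D.**

## 5. Applications to Dual Methods for Quadratic and Entropy Problems

In this section $D$ and $L$ are as in the coordinate case. Consider the problem

$$\text{Minimize}\quad\varphi(y)\qquad\text{subject to}\quad Ey\ge a,\tag{5.1}$$

where $E$ has no zero row. Its dual is to minimize $\varphi^*(E^Tx)-\langle a,x\rangle$ over $x\ge0$, where $\varphi^*$ is the conjugate of $\varphi$.

First, let $\varphi$ be quadratic with positive definite Hessian $Q$, and let (5.1) be feasible. The dual has the form (1.1) with $M=EQ^{-1}E^T$ and $h$ polyhedral. Theorem 1 therefore applies to Hildreth's method [Hil57] and to its relaxed versions. If the rows of $E$ are dependent, $M$ is singular and $\nu$ may be very small. In that regime only the restriction of $L$ to the null space of $M$ matters.

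**Corollary 1.** Let $M$ be singular, and let

$$k_0=\max\{|\operatorname{Im}z^HLz|\mid z\in\mathbb C^n,\ Mz=0,\ z^HDz=1\}.$$

Then $\nu\Theta\to\gamma+k_0^2/\gamma$ as $\nu\downarrow0$. For $\omega=1$ and all sufficiently small $\nu$, the smallest $N$ for which (2.6) holds for all $b$, $x^0$ and separable $h$ satisfying Assumption A is within an absolute factor of $(1+k_0^2)/\nu$.

**Proof:** Here $\sigma=\nu$, and $\nu\chi$ is the maximum of $\nu(\operatorname{Im}z^HLz)^2/(z^HMz+\nu)$ over $z^HDz=1$. Clearly $\nu\chi\ge k_0^2$. Suppose that maximizers converge to $z$ along a sequence $\nu\downarrow0$. The upper limit of $\nu\chi$ along this sequence is $0$ if $Mz\ne0$, and at most $k_0^2$ if $Mz=0$. Hence $\nu\chi\to k_0^2$.

By Lemma 4, $\delta\to0$, so the second term in Theorem 2 is eventually smaller than the first. The last claim now follows from Theorems 1 and 2. **Q.E.D.**

We compare this with the one-sweep estimate. Let $M$ be positive definite, $\omega=1$, $\nu=0$, and $A=\|D^{-1/2}LM^{-1/2}\|^2$. Theorem 2 of [GlI26] states that, under box constraints, each sweep multiplies the gap by at most $A/(1+A)$, and that this factor is attained when the solution is interior. The corresponding value of $N$ is of order $1+A$.

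Our bound is never larger in order. Indeed, normalizing to $D=I$ and using $\|Lz\|^2\le A\,z^HMz$, we find $\chi\le A$, $(1-\mu)^2\le4A\mu$ and $\ell^2\le A(1+2\ell)$. Hence $\Theta\le7A+4$.

It can be smaller by a factor of order $n^2$. Let $n=2k+1$, let $v_0,\dots,v_{2k}$ be orthonormal vectors, and let $\epsilon_j=1$ for $j\le k$ and $\epsilon_j=-1$ for $j>k$. Let $M_0$ be the Gram matrix of the unit vectors

$$\frac{v_0+v_1}{\sqrt2},\ \dots,\ \frac{v_0+v_{2k}}{\sqrt2},\ \frac1{\sqrt{2k}}\sum_{j=1}^{2k}\epsilon_jv_j .$$

Its null space is spanned by the real unit vector $u=(\epsilon_1,\dots,\epsilon_{2k},-\sqrt k)/\sqrt{3k}$, so $k_0=0$. For $j\le k+1$ we have $(Lu)_j=(j-1)/(2\sqrt{3k})$, so $\|Lu\|^2\ge k^2/36$. Now take $M=M_0+\varepsilon I$ and let $\varepsilon\downarrow0$. The proof of Corollary 1 gives $\varepsilon\Theta\to1$, whereas $\varepsilon(1+\varepsilon)A\ge k^2/36$.

Next we turn to the nonquadratic problem studied in [LuT89]:

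$$\text{Minimize}\quad f(x)=g(E^Tx)+\langle b,x\rangle\qquad\text{subject to}\quad x\in\mathcal X,\tag{5.2}$$

where $\mathcal X$ is a possibly unbounded box. We use the hypotheses of that paper.

**Assumption B.** $E$ has no zero row, and (5.2) has an optimal solution $x^*$. The function $g$ is strictly convex and twice continuously differentiable on its effective domain, which is open, and $g$ tends to $\infty$ at the boundary of this domain. The matrix $\nabla^2g(t^*)$ is positive definite, where $t^*=E^Tx^*$.

Let $d=\nabla f$, $d^*=d(x^*)$ and $M=E\nabla^2g(t^*)E^T$. The *quadratic model* of (5.2) is to minimize

$$F(x)=\tfrac12\|x-x^*\|_M^2+\langle d^*,x-x^*\rangle\quad\text{over }\mathcal X.\tag{5.3}$$

Both problems have the optimal set $\{x\in\mathcal X\mid E^Tx=t^*,\ \langle d^*,x-x^*\rangle=0\}$. Let $\nu\in(0,1]$ be any number for which the model satisfies (2.3) on a level set $\{F\le\varepsilon\}$ with $\varepsilon>0$. Such a number exists because $\mathcal X$ is polyhedral.

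**Theorem 3.** Let Assumption B hold, and let $\{x^r\}$ be generated by exact cyclic coordinate minimization for (5.2), starting from a feasible point of finite cost. Let $N$ be given by (2.5) for the model (5.3), with $\omega=1$. Then $\{x^r\}$ converges to an optimal solution $x^\infty$, and

$$\limsup_{r\to\infty}\,(f(x^r)-f(x^*))^{1/r}\le e^{-1/N},\qquad\limsup_{r\to\infty}\|x^r-x^\infty\|^{2/r}\le e^{-1/N}.$$

The proof is given in Appendix B. Convergence is the theorem of [LuT89], and linear convergence at some rate is proved in [LuT92]. The new content is the spectral bound on the rate, which requires no nondegeneracy.

Section 5 of [LuT89] verifies Assumption B for the duals of two entropy problems. Let $y^*$ denote the solution of (5.1).

- For $\varphi(y)=\sum_jy_j\log y_j$, when there is a positive feasible point, Theorem 3 applies with $M=E\operatorname{diag}(y^*)E^T$. The equality constrained version includes the matrix balancing method of Kruithof [Kru37].
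- For $\varphi(y)=-\sum_j\log y_j$, when the set of positive feasible points is nonempty and bounded, it applies with $M=E\operatorname{diag}(y^*)^2E^T$.

## 6. Extensions

The numbers $\sigma$, $\ell$ and $\chi$ do not depend on $\omega$. Theorem 2 and Lemma 1 give

$$\frac1{2\delta}\le\frac\gamma\sigma+\frac{1+\ell+\chi}\gamma\le\frac{10^6(1+\sqrt2\,\ell)}\delta .$$

For matrices with bounded $\ell$, in any ordering, this determines up to a constant factor how $\delta$ depends on the relaxation factor. The middle expression is minimized by $\gamma=\sqrt{\sigma(1+\ell+\chi)}$. With this choice, (2.6) holds with $N=4000\sqrt{(1+\ell+\chi)/\sigma}$.

The growth condition can be replaced by a bound on the distance to the optimal set. Suppose that Assumption A(a) holds and $\phi(x^r)\le R$ for all $r$. Then, for each $\nu\in(0,1]$ and the corresponding $N$,

$$\Delta_r\le\max\{2e^{-r/N}\Delta_0,\ \nu R^2/2\}.$$

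Indeed, if $\Delta_r>\nu R^2/2$, then (2.3) holds at $x^0,\dots,x^r$, and the proof of (2.6) uses it nowhere else.

The supremum over $\kappa$ in (2.4) cannot be replaced by the single value $\kappa=\nu$, at least for general splittings. Take $M=I$, $h=0$, $b=0$, $\nu=0$ and $\omega=1$. Let $B=(I-Z)^{-1/2}$, where $Z$ is the $n\times n$ lower shift matrix, and put $D=B+B^T-I$ and $L=B-D$. The Toeplitz matrix $B$ has the symbol $\psi(\theta)=(1-e^{\mathrm i\theta})^{-1/2}$. From $\operatorname{Re}(\psi^2)=1/2$ we get $\operatorname{Re}\psi\ge\max\{1,|\psi|\}/\sqrt2$, so

$$2\operatorname{Re}\psi-1\ge(\sqrt2-1)|\psi|.$$

Hence $D$ is positive definite, and the Cauchy–Schwarz inequality gives $\ell\le2+\sqrt2$.

The matrix $T_0=I-B^{-1}$ is nilpotent. If (2.6) held with $\delta$ replaced by $1-\rho(T_0)=1$, then $B=\sum_rT_0^r$ would be bounded uniformly in $n$. This is false, since the entries $\binom{2k}k4^{-k}$ of its first column are not square summable.

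Several questions remain open. We have not determined whether the term $\ell/\sqrt{\gamma\delta}$ in (2.5) is needed, or what the best value of $c_0$ is. The lower bound in Theorem 1(b) is proved only for $\omega=1$, and it uses quadratic functions $h$ rather than box constraints. For nonquadratic costs, our estimate is only asymptotic.

## Appendix A. Proof of Lemma 5

Let $t_k=k\eta/4$ and $a_k=\max\{\lambda(t_k),1+\gamma\eta\}$ for $k\ge0$. The sequence $\{a_k\}$ is nondecreasing, and $a_0=1+\gamma\eta$ by (3.2).

**Lemma A.1.** If $k\ge1$ and $\gamma(t_k+\eta)\le1/8$, then $a_k\le\big(1+4\gamma(t_k+\eta)\big)a_{k-1}$.

**Proof:** We may assume that $\alpha=a_k-a_{k-1}>0$, so that $a_k=\lambda(t_k)$. Write $\zeta=u+\mathrm iv$ and $s=\mathrm it_k+\eta\zeta$. We apply Lemma 3 with $A(\zeta)=J(s)$, taking for $\mathcal K$ the set of $(\zeta,\beta)$ such that

$$|u|\le1,\qquad-\tfrac14\le v\le1,\qquad|\operatorname{Re}\beta-a_k|\le\alpha,\qquad\arg(1-\gamma s)\le\arg\beta\le\arg(1+\gamma s).\tag{A.1}$$

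The first three conditions imply $\operatorname{Im}s\ge0$ and

$$0<\operatorname{Re}(1\pm\gamma s)\le1+\gamma\eta\le a_{k-1}\le\operatorname{Re}\beta.\tag{A.2}$$

So the arguments in (A.1) are continuous and $\mathcal K$ is closed. The point $(0,a_k)$ lies in $\mathcal V\cap\mathcal K$.

At a boundary point of $\mathcal K$, one of the inequalities in (A.1) is an equality. Suppose that the point lies on $\mathcal V$. An equality of arguments would give $\beta=\tau(1\pm\gamma s)$, with $\tau\ge1$ by (A.2). Since $|\operatorname{Re}s|\le\eta$, Lemma 2(b) and (c) exclude this. If $v=-1/4$, then Lemma 2(a) gives $\operatorname{Re}\beta\le\lambda(t_{k-1})\le a_k-\alpha$. Consequently, every boundary point of $\mathcal K$ on $\mathcal V$ satisfies

$$|u|=1\quad\text{or}\quad v=1\quad\text{or}\quad|\operatorname{Re}\beta-a_k|=\alpha.\tag{A.3}$$

Let $\Psi=(\beta-a_k)^2/\alpha^2+\zeta^2-2\mathrm i\zeta$. Then

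$$\operatorname{Re}\Psi=\Big[\frac{(\operatorname{Re}\beta-a_k)^2}{\alpha^2}+u^2+2v-v^2\Big]-\frac{(\operatorname{Im}\beta)^2}{\alpha^2}.$$

On $\mathcal K$ we have $2v-v^2\ge-9/16$, so the bracket is at least $7/16$ in each of the cases (A.3). Since $\Psi(0,a_k)=0$, Lemma 3 provides a point of $\mathcal K$ with $|\operatorname{Im}\beta|\ge\sqrt7\,\alpha/4$.

On the other hand, the last condition in (A.1) gives

$$|\operatorname{Im}\beta|\le\frac{\gamma\operatorname{Im}s}{1-\gamma\eta}\operatorname{Re}\beta\le\frac{64}{63}\gamma(t_k+\eta)(a_{k-1}+2\alpha).$$

Therefore

$$\alpha\le2\gamma(t_k+\eta)(a_{k-1}+2\alpha)\le2\gamma(t_k+\eta)a_{k-1}+\alpha/2,$$

which proves the claim. **Q.E.D.**

Now let $0\le t\le t_*$, $\tau=t/\eta$ and $k=\lceil4\tau\rceil$. Both $\gamma t_*$ and $\gamma\eta$ are less than $1/64$, so $\gamma(t_k+\eta)<1/8$. Since $4\gamma(t_j+\eta)=\gamma\eta(j+4)$, Lemma A.1 gives

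$$\log a_k\le\gamma\eta\Big(1+\sum_{j=1}^k(j+4)\Big)\le\gamma\eta(8\tau^2+22\tau+6)\le20\gamma(\eta+t^2/\eta).$$

The right hand side is at most $20/32$. Lemma 5 now follows from $\lambda(t)\le\lambda(t_k)\le a_k$ and the inequality $e^x\le1+2x$ on $[0,1]$. **Q.E.D.**

## Appendix B. Proof of Theorem 3

Let $x^{r,i}$ be the point reached after $i$ coordinate steps of sweep $r$, and let $[\cdot]_i^+$ be the projection onto the $i$-th interval of $\mathcal X$. We use Lemma 2 of [LuT89], which states that, under Assumption B, $E^Tx^{r,i}\to t^*$ for every $i$. Put $\psi(x)=\|x-x^*\|_M$. This is a norm of $E^Tx-t^*$, so $\psi(x^{r,i})\to0$.

Let $c_i^r$ be the mean of $\partial^2f/\partial x_i^2$ over the segment from $x^{r,i-1}$ to $x^{r,i}$. Then $c_i^r$ tends to the diagonal entry $m_{ii}>0$ of $M$, and

$$d_i(x^{r,i})=d_i(x^{r,i-1})+c_i^r(x_i^{r+1}-x_i^r).$$

For large $r$, the optimality condition of the coordinate step can thus be written as

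$$x_i^{r+1}=\big[x_i^r-d_i(x^{r,i-1})/c_i^r\big]_i^+.\tag{B.1}$$

Let $\mathcal F=\{x\in\mathcal X\mid x_i=x_i^*\text{ whenever }d_i^*\ne0\}$. If $d_i^*\neq0$, then $x_i^*$ is an endpoint of the $i$-th interval and $d_i(x^{r,i-1})\to d_i^*$. By (B.1), the $i$-th coordinate reaches that endpoint after finitely many sweeps and remains there. Hence $x^{r,i}\in\mathcal F$ for large $r$. On $\mathcal F$ we have $F=\psi^2/2$, and $f-f(x^*)=(1+o(1))\psi^2/2$ as $\psi\to0$.

Fix an integer $K\ge1$ and a large $r$. Let $w^0,\dots,w^{nK}$ be the points produced by the next $nK$ coordinate steps from $w^0=x^r$. Let $y^0,\dots,y^{nK}$ be the corresponding points for the model (5.3), with $y^0=x^r$.

The model steps do not increase $F$, so $\psi(y^k)\le\psi(x^r)$. In particular the model gradient stays close to $d^*$, and all the $y^k$ lie in $\mathcal F$. A step with $d_i^*\ne0$ therefore changes neither sequence. For a step with $d_i^*=0$ we have, as $r\to\infty$,

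$$\frac{d_i(w^k)}{c}=\frac{(M(w^k-x^*))_i}{m_{ii}}+o(\psi(w^k)),$$

where $c$ is the coefficient used in (B.1) at that step. Since $[\cdot]_i^+$ is nonexpansive, there is a constant $C$ with

$$\|w^{k+1}-y^{k+1}\|\le C\|w^k-y^k\|+o(\psi(w^k)),\qquad\psi(w^k)\le\psi(x^r)+C\|w^k-y^k\|.$$

By induction on $k$,

$$\|w^k-y^k\|=o(\psi(x^r)),\qquad0\le k\le nK.\tag{B.2}$$

For large $r$, Theorem 1 applies to the model started at $x^r$ and gives $\psi(y^{nK})^2\le2e^{-K/N}\psi(x^r)^2$. Together with (B.2), this yields

$$\psi(x^{r+K})^2\le3e^{-K/N}\psi(x^r)^2$$

for all large $r$. Thus $\limsup_r\psi(x^r)^{2/r}\le3^{1/K}e^{-1/N}$. Letting $K\to\infty$ proves the estimate for $f$.

Finally, (4.2) for the model and (B.2) give $\|x^{r+1}-x^r\|=O(\psi(x^r))$. So $\{x^r\}$ converges at the stated rate. Its limit lies in $\mathcal F$ and satisfies $\psi(x^\infty)=0$, so it is optimal. **Q.E.D.**
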